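# Exact conditions on the jump times for stability of singularly perturbed hybrid systems with jumps from the boundary layer manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study singularly perturbed hybrid inclusions whose boundary layer system is hybrid and whose reduced system jumps only from the boundary layer manifold. Both subsystems are assumed semi-globally practically stable, with overshoot bounds independent of the tuning, and the boundary layer must tolerate a small drift of the slow state. We determine exactly which families of jump times transfer stability to *every* such system, uniformly in the small parameter. First, we give the necessary and sufficient condition for practical attractivity. Second, when the jumps preserve the attractor up to the tuning error, we give the condition for semi-global practical asymptotic stability. It allows infinitely many simultaneous jumps, so no dwell time is needed. Finally, we find the exact, strictly weaker conditions for systems that need no tuning of the reduced dynamics, and for exponentially stable subsystems with linearly bounded coupling.

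## 1 Introduction

Singular perturbation theory infers the stability of a system with two time scales from that of two simpler systems. In the boundary layer system, the slow states are frozen and the fast states approach a manifold. In the reduced system, the fast states are placed on that manifold.

Jumps complicate this picture. A sampled controller typically reads the output of a fast plant and updates its reference as if the plant had settled. If two updates are too close, the second one acts on a transient. This cannot be avoided in a network of agents with independent clocks.

The results in [8], [10], [11] use a reduced jump map that ranges over all admissible fast states. They need no timing hypothesis, but they cannot exploit jumps that are stabilizing only near the manifold. The composite Lyapunov and Foster conditions of [7] likewise constrain the jumps from the whole jump set. For linear systems, Ben Rejeb et al. [1] give sufficient dwell times, which can be of order $\varepsilon$ or $\varepsilon|\ln\varepsilon|$. Haidar et al. [3] bound the Lyapunov exponent under a fixed dwell time and under arbitrary switching.

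The closest work is that of Krilašević and Grammatico [5], whose reduced system jumps from the manifold only. Using Lyapunov functions, they obtain practical attractivity [5, Thm. 1] and semi-global practical asymptotic stability (SGPAS) [5, Thm. 2, Cor. 1]. They require all but finitely many slow jumps to respect a sufficiently long dwell time, fixed before $\varepsilon$, and the exceptions to occur in a bounded initial period. We keep their reduced system and replace this requirement with the weakest possible one.

*Contribution:* Informally, call a slow jump irregular if it comes within $O(\varepsilon)$ of the previous one. Under the regularity and subsystem hypotheses of Section 2.1, we prove the following.

- Practical attractivity holds for all systems if and only if the irregular jumps are boundedly many and confined to an initial period (Theorem 1). Neither Lyapunov functions nor a compact set of fast states is needed.
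- If the jumps preserve the attractor up to the tuning error, SGPAS holds for all systems if and only if the clusters of irregular jumps have bounded size (Theorem 2). Irregular jumps may recur forever.
- If, in addition, the reduced dynamics need no tuning, the exact condition is that every cluster is finite (Theorem 3). For exponentially stable subsystems with linearly bounded coupling, the exact condition for global exponential stability is that irregular jumps have zero density (Theorem 4).

Necessity refers to the class of systems: when a condition fails, we construct a smooth planar system in the class that loses the property. A particular system may tolerate more.

We borrow the comparison of the slow state with reduced solutions from [8], and the iteration of finite-horizon estimates from trajectory-based analyses such as [9]. Counting jumps in windows is familiar from the theory of impulsive systems [4], [6].

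*Notation:* $\|x\|_{\mathcal A}$ is the distance from $x$ to $\mathcal A$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones, $\chi^m$ is the $m$-th iterate of $\chi$, and "osc" means outer semicontinuous. Hybrid solutions are as in [2]. They need not be maximal, and a single point counts as a solution.

## 2 Singular perturbation theory with irregular jumps

### 2.1 Boundary layer and reduced dynamics

For $x=(x_1,x_2)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, consider

$$
\begin{aligned}
&\dot x_1\in F_1(x),\quad \varepsilon\dot x_2\in F_2(x), && x\in C,\\
&x^+\in\{x_1\}\times G_2(x), && x\in D_2\quad\text{(fast jumps)},\\
&x^+\in G(x), && x\in D\quad\ \text{(slow jumps)}.
\end{aligned}\tag{1}
$$

Each jump of a solution is labelled fast or slow. Slow jumps may change both states, so (1) includes the jump structures of both models in [5].

There are two tuning parameters $\gamma,\beta\in(0,1]$. The data $C,F_1,D,G$ may depend on $\gamma$, and $F_2,D_2,G_2$ may depend on $\gamma$ and $\beta$. The system is *untuned* if nothing depends on $\gamma$. Any other parameter, such as a timer period, is fixed.

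An *arc* is a solution with compact domain. We write $x^0$ and $x^{\rm e}$ for its first and last states. Its *length* $\ell$ is its flow time plus its number of slow jumps. Fast jumps are not counted, since they cannot move $x_1$. A *piece* of an arc is its restriction between two hybrid times, regarded as an arc, and a *stage* is a maximal piece without slow jumps. Estimates for the endpoints of all arcs hold at every point of every solution.

**Assumption 1.** The compact set $\mathcal A\subset\mathbb R^{n_1}$ and the osc, locally bounded map $H:\mathbb R^{n_1}\rightrightarrows\mathbb R^{n_2}$ are independent of the parameters. The sets

$$\mathcal M:=\{x\mid x_2\in H(x_1)\},\qquad \mathcal M_{\mathcal A}:=\{x\in\mathcal M\mid x_1\in\mathcal A\}$$

are nonempty. For each $\gamma$, the sets $C,D$ are closed and $F_1,G$ are osc and locally bounded. The local bounds on $G$ are uniform in $\gamma$. □

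We measure the distance to $\mathcal M_{\mathcal A}$ by

$$\omega(x):=\max\{\|x_1\|_{\mathcal A},\|x\|_{\mathcal M}\}.\tag{2}$$

This function is continuous, has compact sublevel sets and vanishes exactly on $\mathcal M_{\mathcal A}$. It therefore lies between two $\mathcal K_\infty$ functions of $\|x\|_{\mathcal M_{\mathcal A}}$.

The boundary layer system with drift $\mu\ge0$ is

$$\|\dot x_1\|\le\mu,\quad \dot x_2\in F_2(x)\quad(x\in C),\qquad x^+\in\{x_1\}\times G_2(x)\quad(x\in D_2).\tag{3}$$

**Assumption 2.** There is $\kappa\in\mathcal K_\infty$ with the following property. For every $\gamma$ and all $\rho,\nu>0$, there are $\mu,\beta^*,L>0$ such that, for $\beta\le\beta^*$, every arc of (3) with $\omega(x^0)\le\rho$ along which $\|x_1\|_{\mathcal A}\le\rho$ satisfies

$$\|x^{\rm e}\|_{\mathcal M}\le\kappa(\omega(x^0))+\nu,\qquad\text{and}\qquad \|x^{\rm e}\|_{\mathcal M}\le\nu\ \text{ if its flow time is at least }L.\quad\square$$

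This follows from either of the usual hypotheses. Let $\mathcal M_m:=\{x\in\mathcal M\mid\|x_1\|_{\mathcal A}\le m\}$.

**Lemma 1.** Let Assumption 1 hold. Assumption 2 holds if, for every integer $m\ge1$, system (3) with $\mu=0$, restricted to $\|x_1\|_{\mathcal A}\le m$, has one of the following properties.

(a) There are a $C^1$ function $V$ and $\alpha_1,\dots,\alpha_4\in\mathcal K_\infty$, independent of $\gamma$ and $\beta$, such that $\alpha_1(\|x\|_{\mathcal M_m})\le V(x)\le\alpha_2(\|x\|_{\mathcal M_m})$ and $V$ does not increase at jumps. Moreover, $\langle\nabla_{x_2}V(x),f\rangle\le-\alpha_3(\|x\|_{\mathcal M_m})$ for all $f\in F_2(x)$ and all $x$ in the flow set with $\|x\|_{\mathcal M_m}\ge\alpha_4(\beta)$.

(b) The data are independent of $\gamma,\beta$ and satisfy the hybrid basic conditions [2, Assum. 6.5], and $\mathcal M_m$ is globally pre-asymptotically stable. □

*Proof.* See Appendix E. ∎

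Case (a) corresponds to [5, Assum. 5, 11].

Let $C_{\rm r}$ and $D_{\rm r}$ be the projections of $\mathcal M\cap C$ and $\mathcal M\cap D$ onto $\mathbb R^{n_1}$. The reduced system is

$$
\begin{aligned}
\dot y&\in F_{\rm r}(y):=\overline{\rm co}\{f\mid f\in F_1(y,x_2),\ (y,x_2)\in\mathcal M\cap C\},&&y\in C_{\rm r},\\
y^+&\in G_{\rm r}(y):=\{g_1\mid (g_1,g_2)\in G(y,x_2),\ (y,x_2)\in\mathcal M\cap D\},&&y\in D_{\rm r}.
\end{aligned}\tag{4}
$$

All its jumps count as slow.

**Assumption 3.** There is $\kappa\in\mathcal K_\infty$ with the following property. For all $\rho,\nu>0$ there is $\gamma^*>0$, and for each $\gamma\le\gamma^*$ there is $T>0$, such that every arc of (4) with $\|y^0\|_{\mathcal A}\le\rho$ satisfies

$$\|y^{\rm e}\|_{\mathcal A}\le\kappa(\|y^0\|_{\mathcal A})+\nu,\qquad\text{and}\qquad\|y^{\rm e}\|_{\mathcal A}\le\nu\ \text{ if }\ell\ge T.\quad\square$$

For an untuned system, this is uniform global pre-asymptotic stability of $\mathcal A$.

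### 2.2 Timing of the slow jumps

A *schedule* is a nondecreasing sequence $(t_k)_{k\ge1}$ in $[0,\infty]$, with $t_0:=0$. Jump $k$ exists if $t_k<\infty$. Its *gap* is $d_k:=t_k-t_{k-1}$ and its *position* is $p_k:=t_k+k$. Given $\varepsilon$, the jump is *$L$-irregular* if $d_k\le L\varepsilon$. We use the same terms for the slow jumps of an arc.

A *timing family* $\mathcal S=(\mathcal S_\varepsilon)_{\varepsilon>0}$ consists of nonempty sets of schedules, each closed under the shift $(t_k)\mapsto(t_{k+1}-t_1)$ whenever $t_1<\infty$. An arc of (1) *follows* $\mathcal S$ if its slow jump times form an initial segment of a schedule in $\mathcal S_\varepsilon$. State-triggered jumps are included: one takes the schedules generated by the solutions of interest, together with their shifts.

**Definition 1.** The set $\mathcal A\times\mathbb R^{n_2}$ is *practically attractive along $\mathcal S$* if the following holds. For all $\Delta,\delta>0$ there is $\gamma^*>0$, and for each $\gamma\le\gamma^*$ there are $T,\varepsilon^*>0$, such that, for $\varepsilon,\beta\le\varepsilon^*$, every arc following $\mathcal S$ with $\omega(x^0)\le\Delta$ satisfies $\|x_1^{\rm e}\|_{\mathcal A}\le\delta$ if $\ell\ge T$.

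The set $\mathcal M_{\mathcal A}$ is *SGPAS along $\mathcal S$* if there is $\psi\in\mathcal K_\infty$ such that, with the same quantifiers, these arcs satisfy

$$\omega(x^{\rm e})\le\psi(\omega(x^0))+\delta,\qquad\text{and}\qquad\omega(x^{\rm e})\le\delta\ \text{ if }\ell\ge T.\quad\square\tag{5}$$

Unlike in [5, Def. 1], the overshoot and the convergence time are uniform in $\varepsilon$ and $\beta$, which may be decreased in either order.

Let $n_\varepsilon(L,W)$ be the largest number of $L$-irregular jumps of a schedule in $\mathcal S_\varepsilon$ with positions in a window $(a,a+W]$, $a\in\mathbb R$. Put

$$n(L,W):=\limsup_{\varepsilon\to0}n_\varepsilon(L,W).$$

These are integers not exceeding $\lceil W\rceil$. Hence $n_\varepsilon(L,W)\le n(L,W)$ for all small $\varepsilon$, with equality for arbitrarily small $\varepsilon$.

**Definition 2 (Cluster).** A set $I\subset\mathbb Z$ is a *cluster* of $\mathcal S$ if there are $\varepsilon_i\to0$, schedules $\sigma_i\in\mathcal S_{\varepsilon_i}$ and jumps $k_i$ of $\sigma_i$ with the following property. For each $q\in I$ there is $B_q<\infty$ such that, for all large $i$, jump $k_i+q$ of $\sigma_i$ exists, is $B_q$-irregular, and satisfies $|p_{k_i+q}-p_{k_i}|\le B_q$. □

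A cluster thus consists of irregular jumps that stay at finite distance from each other as $\varepsilon\to0$. Our four conditions are:

- **(T1)** There is $N^*$ such that, for every $L$, there is $T_L$ for which, when $\varepsilon$ is small enough, each schedule in $\mathcal S_\varepsilon$ has at most $N^*$ $L$-irregular jumps, all with position at most $T_L$.
- **(T2)** $\sup_{L,W}n(L,W)<\infty$.
- **(T3)** Every cluster is finite.
- **(T4)** For every $L$, $n(L,W)/W\to0$ as $W\to\infty$.

Condition (T2) says that the clusters have bounded size. Indeed, $m$ elements of a cluster give $n(L,W)\ge m$ for some $L,W$. Conversely, if $n(L,W)\ge m$, the index differences of the $m$ jumps are bounded by $W$. They are then constant along a sequence $\varepsilon_i\to0$, which gives a cluster of size $m$.

Hence (T1) ⇒ (T2) ⇒ (T3). Appendix D shows that (T3) ⇒ (T4).

**Example 1.** None of these implications can be reversed. In each case below, shifts are included.

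1. Let two simultaneous jumps occur at each of the times $1/\varepsilon,2/\varepsilon,\dots$. Then $n\equiv1$, so (T2) holds, while (T1) fails.
2. For every $m$, let $\mathcal S_\varepsilon$ contain the schedule with exactly $m$ jumps, all with gap $m\varepsilon$. A nonempty cluster forces $m$ to stay bounded, so (T3) holds. Since $n(m,m+1)\ge m$, (T2) fails.
3. Let two simultaneous jumps occur at each of the times $1,4,9,\dots$. Then $n(L,W)\le\sqrt W+1$, so (T4) holds, but there is an infinite cluster. □

### 2.3 Tuned reduced dynamics

**Theorem 1.** A timing family $\mathcal S$ satisfies (T1) if and only if $\mathcal A\times\mathbb R^{n_2}$ is practically attractive along $\mathcal S$ for every system (1) that satisfies Assumptions 1–3. □

*Proof.* See Appendix A. ∎

For stability, the slow jumps must respect the attractor.

**Assumption 4.** There is $\kappa\in\mathcal K_\infty$ such that $\omega(g)\le\kappa(\omega(x)+\gamma)$ for all $\gamma$, $x\in D$ and $g\in G(x)$. □

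For an untuned system satisfying Assumption 1, this is equivalent to $G(\mathcal M_{\mathcal A}\cap D)\subset\mathcal M_{\mathcal A}$, as in [5, Assum. 8]. Our main result follows.

**Theorem 2.** A timing family $\mathcal S$ satisfies (T2) if and only if $\mathcal M_{\mathcal A}$ is SGPAS along $\mathcal S$ for every system (1) that satisfies Assumptions 1–4. □

*Proof.* See Appendix B. ∎

The timing hypothesis of [5, Assum. 6, 13], with constants independent of $\varepsilon$ and of the solution, implies (T1) for any fixed positive dwell time. If those constants depend on $\Delta$, one applies the theorems to a separate family for each $\Delta$.

**Example 2.** Let $\mathcal S_\varepsilon$ consist of all schedules with gaps at least $\tau(\varepsilon)$. If $\tau(\varepsilon)/\varepsilon\to\infty$, then (T1) holds with $N^*=0$. Otherwise, for some $L$, the constant gap $L\varepsilon$ is admissible for arbitrarily small $\varepsilon$, and (T4) fails. For a pure dwell time, all four conditions therefore reduce to $\tau(\varepsilon)/\varepsilon\to\infty$. □

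### 2.4 Untuned reduced dynamics

In Theorem 2, the convergence of the reduced system may slow down as $\gamma\to0$. Without this effect, a bound on the cluster size is no longer necessary.

**Theorem 3.** A timing family $\mathcal S$ satisfies (T3) if and only if $\mathcal M_{\mathcal A}$ is SGPAS along $\mathcal S$ for every untuned system (1) that satisfies Assumptions 1–4. □

*Proof.* See Appendix C. ∎

**Remark 1.** The sufficiency proofs of Theorems 1–3 use the fast dynamics only through Assumption 2. Additional unbounded fast states, such as the counters and reference trajectories in [5], are therefore allowed. One needs Assumption 2 to hold uniformly in those states, and the flow of $x_1$ and the slow jumps of $x$ to obey (1). □

We next consider exponentially stable subsystems with linearly bounded coupling.

**Assumption 5.** There are locally Lipschitz functions $V_1(x_1)$, $V_2(x)$ and constants $\lambda\in(0,1]$, $K\ge1$, independent of the parameters, such that

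$$\|x_1\|_{\mathcal A}\le V_1\le K\|x_1\|_{\mathcal A},\qquad \|x\|_{\mathcal M}\le V_2\le K\|x\|_{\mathcal M}.$$

Along the arcs of (1):

- almost everywhere during flows, $\dot V_1\le-\lambda V_1+KV_2$ and $\varepsilon\dot V_2\le-\lambda V_2+\varepsilon K(V_1+V_2)$;
- at fast jumps, $V_2^+\le V_2$;
- at slow jumps, $V_1^+\le e^{-\lambda}V_1+KV_2$ and $V_2^+\le K(V_1+V_2)$. □

**Theorem 4.** A timing family $\mathcal S$ satisfies (T4) if and only if, for every untuned system (1) that satisfies Assumptions 1 and 5, there are $K',\lambda',\varepsilon^*>0$ such that

$$\omega(x^{\rm e})\le K'e^{-\lambda'\ell}\omega(x^0)\tag{6}$$

for all arcs following $\mathcal S$ with $\varepsilon,\beta\le\varepsilon^*$. □

**Corollary 1.** Let an untuned system satisfy Assumptions 1–4, and let Assumption 5 hold in a neighborhood of $\mathcal M_{\mathcal A}$. If (T3) holds, then for each $\Delta>0$ there are $K',\lambda',\varepsilon^*>0$ such that (6) holds for all arcs following $\mathcal S$ with $\omega(x^0)\le\Delta$ and $\varepsilon,\beta\le\varepsilon^*$. □

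*Proofs.* See Appendix D. ∎

## 3 Illustrative example

The Nash equilibrium seeking example in [5] restricts the timers so that different agents never sample at nearly the same time. We consider a best-response scheme without this restriction.

### 3.1 Agent dynamics

Let $N\ge2$ agents play a game with a strongly convex $C^1$ potential $\Phi:\mathbb R^N\to\mathbb R$. Its Nash equilibrium is $u^*=\arg\min\Phi$, and the best responses $\mathrm{BR}_i(z):=\arg\min_{\xi}\Phi(\xi,z_{-i})$ are continuous.

Agent $i$ has a reference $u_i$ and a clock $v_i\in[0,\tau_i]$, which are slow. Its position $z_i$, held input $w_i$ and sampling timer $s_i\in[0,1]$ are fast:

$$
\begin{aligned}
&\dot u_i=0,\quad\dot v_i=1,\quad\varepsilon\dot z_i=w_i,\quad\dot w_i=0,\quad\varepsilon\dot s_i=1,\\
&w_i^+=\operatorname{sat}(u_i-z_i),\quad s_i^+=0&&\text{if }s_i=1\quad\text{(fast)},\\
&u_i^+=\mathrm{BR}_i(z),\quad v_i^+=0&&\text{if }v_i=\tau_i\quad\text{(slow)}.
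\end{aligned}\tag{7}
$$

Here $\operatorname{sat}$ is the projection onto $[-1,1]$, and simultaneous events are processed in any order. Take $H(u,v)=\{u\}\times\{0\}\times[0,1]^N$ and $\mathcal A=\{u^*\}\times\prod_i[0,\tau_i]$. Assumptions 1 and 4 hold, because $\mathrm{BR}_i(u^*)=u_i^*$.

In the boundary layer system, the error $e_i=z_i-u_i$ changes by at most $|w_i(0)|$ before the first sample. It then moves from $e_i$ to $e_i-\operatorname{sat}(e_i)$ between consecutive samples. Thus $(e,w)$ is bounded by a multiple of its initial norm and vanishes in finite time. Lemma 1(b) gives Assumption 2.

The reduced system minimizes $\Phi$ one coordinate at a time. For a sufficiently large fixed $W$, every piece with length in $[W,W+1]$ updates every agent. It acts on $u$ by one of finitely many continuous maps. If such a map does not decrease $\Phi(u)$, no update changes $u$, so $\nabla\Phi(u)=0$. The decrease is therefore uniform on compact sets that exclude $u^*$. Since $\Phi$ never increases, Assumption 3 follows.

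### 3.2 The full system

Let $\mathcal S_\varepsilon$ consist of the merged clock ticks for all initial phases. Every arc of (7) follows $\mathcal S$.

**Proposition 1.** If $\tau_i/\tau_j$ is irrational for all $i\ne j$, then $\mathcal M_{\mathcal A}$ is SGPAS along $\mathcal S$ for (7). □

*Proof.* Fix $L,W$ and let $L\varepsilon<\tau_{\min}:=\min_i\tau_i$. If jump $k\ge2$ is $L$-irregular, then jumps $k-1$ and $k$ are ticks of two different clocks $i,j$, at most $L\varepsilon$ apart.

Suppose that the same pair of clocks produces two such events in one window of length $W$. Subtracting the tick times gives

$$|a\tau_i-b\tau_j|\le2L\varepsilon$$

for integers $(a,b)\ne(0,0)$ with $|a|,|b|\le1+W/\tau_{\min}$. There are finitely many such pairs, and each makes the left-hand side positive. This is impossible for small $\varepsilon$.

Allowing for the first jump, we get $n(L,W)\le1+N(N-1)/2$. Theorem 2 applies. ∎

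The proposition covers almost every choice of periods. For these periods, orbits of the corresponding circle rotations are dense, so infinitely many gaps lie below any positive threshold. Hence [5, Assum. 13] fails for every dwell time.

Some condition on the clocks is needed. Take $N=3$, equal periods and phases, and $\Phi(u)=\frac18\|u\|^2+\frac38(u_1+u_2+u_3)^2$. Then $\mathrm{BR}_i(z)=-\frac34\sum_{j\ne i}z_j$. Start from $u=z=(1,1,1)$ and $w=0$. For any prescribed number of rounds and small $\varepsilon$, we have $z=u$ at the start of each round. Each round then multiplies $u$ by $-3/2$, so (5) fails.

## 4 Conclusion

For four classes of singularly perturbed hybrid systems, we have found the exact timing conditions under which stability follows from the boundary layer system and from a reduced system that jumps from the manifold. When the jumps preserve the attractor, closely spaced jumps may recur indefinitely, as they do in networks with incommensurate clocks. The thresholds in Theorems 1–3 come from compactness arguments and are not explicit.

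## A Proof of Theorem 1

We use one function $\kappa\ge\mathrm{Id}$ for all assumptions. After enlarging it, every slow jump satisfies

$$\omega(x^+)\le\kappa(\omega(x)+c),\tag{A.1}$$

with $c=1$ under Assumption 1, and with $c=\gamma$ under Assumption 4. Define

$$\chi(r):=2\kappa(\kappa(3\kappa(r))).$$

Then $\chi\ge\mathrm{Id}$, and (A.1) gives $\omega(x^+)\le\chi(\max\{\omega(x),c\})$.

Length grows continuously or in unit steps. An arc of length at least $W$ therefore has an initial piece, and also a final piece, with length in $[W,W+1]$.

### A.1 Analysis near the manifold

Call an arc *$\eta$-settled* if each slow jump starts from a point with $\|x\|_{\mathcal M}\le\eta$, and each stage spends flow time at most $\eta$ in $\{\|x\|_{\mathcal M}>\eta\}$. Pieces of such an arc are also $\eta$-settled.

**Lemma 2.** Let Assumption 1 hold, and fix $\gamma$ and $R,W,\nu>0$. There is $\eta>0$ such that the following holds for all $\varepsilon,\beta$. For each $\eta$-settled arc in $\{\omega\le R\}$ with length $\ell\le W$, there is an arc of (4) whose length is within $\nu$ of $\ell$ and which satisfies $\|y^0-x_1^0\|\le\nu$ and $\|y^{\rm e}-x_1^{\rm e}\|\le\nu$. □

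*Proof.* Otherwise, there are $(1/i)$-settled counterexamples $\phi_i$. We pass to subsequences without relabelling. We may assume that all $\phi_i$ have the same number of stages, and that the duration of each stage converges.

Consider one stage, with limiting duration $d$. Fast jumps leave $x_1$ unchanged, so the slow state is a function $y_i$ of the flow time. Its Lipschitz constant is bounded by the supremum of $F_1$ on $\{\omega\le R\}$. Extend $y_i$ as a constant to $[0,W]$. We may assume that $y_i\to y$ uniformly and $\dot y_i\to\dot y$ weakly in $L^2$. The distance of the full state to $\mathcal M$ tends to zero in measure on $(0,d)$, and we may assume that it does so almost everywhere.

For almost every $t\in(0,d)$ and all large $i$, the full state lies in $C$ and $\dot y_i(t)$ belongs to $F_1$ at that state. Every accumulation point of these states lies in $\mathcal M\cap C$ and has first component $y(t)$. Hence $y(t)\in C_{\rm r}$, and outer semicontinuity gives

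$$\|\dot y_i(t)\|_{F_{\rm r}(y(t))}\to0.$$

By Mazur's lemma, convex combinations of tails of $(\dot y_i)$ converge to $\dot y$ almost everywhere. Since $F_{\rm r}(y(t))$ is closed and convex, $\dot y(t)\in F_{\rm r}(y(t))$ almost everywhere. The set $C_{\rm r}$ is closed because $H$ is locally bounded. Thus $y$ is a flow of (4) when $d>0$.

At each slow jump, we may assume that the states before and after the jump converge. Their limits are a point $x\in\mathcal M\cap D$ and a point $g\in G(x)$, so $g_1\in G_{\rm r}(x_1)$.

The limiting stages therefore concatenate to an arc of (4). Its length and endpoints are the limits of the lengths and slow endpoints of $\phi_i$, a contradiction. ∎

### A.2 Analysis of the regular jumps

**Lemma 3.** Let Assumptions 1–3 hold, and let $\rho\ge1$ and $\nu\in(0,1]$. There is $\gamma^*>0$, and for each $\gamma\le\gamma^*$ there are $T\ge1$ and $L,\varepsilon^*>0$, with the following property. For $\varepsilon,\beta\le\varepsilon^*$, every arc with $\omega(x^0)\le\rho$ and no $L$-irregular jump satisfies:

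(i) $\omega(x^{\rm e})\le\chi(\max\{\omega(x^0),\nu,c\})$;

(ii) if $\ell\ge T$, then $\|x_1^{\rm e}\|_{\mathcal A}\le\nu$ and $\omega(x^{\rm e})\le\chi(\max\{\nu,c\})$. □

*Proof.* Set $R_1:=\kappa(\rho)+2$, $R_2:=\kappa(R_1+1)$ and $R_3:=\kappa(R_2)+1$.

*Slow states.* Apply Assumption 3 to $(\rho+1,\nu/3)$. Fix $\gamma\le\gamma^*$ and call the resulting time $T_0$. Choose $\nu'\in(0,\nu/3]$ such that $\kappa(r+\nu')\le\kappa(r)+\nu/3$ on $[0,\rho]$. Lemma 2, applied to $(R_3,2T_0+3,\nu')$, provides $\eta\in(0,\nu]$.

Every $\eta$-settled arc in $\{\omega\le R_3\}$ with $\|x_1^0\|_{\mathcal A}\le\rho$ and $\ell\le2T_0+3$ then satisfies

$$\|x_1^{\rm e}\|_{\mathcal A}\le\kappa(\|x_1^0\|_{\mathcal A})+\nu,\qquad\text{and}\qquad\|x_1^{\rm e}\|_{\mathcal A}\le\nu\ \text{ if }\ell\ge T_0+1.\tag{A.2}$$

From a longer arc, remove an initial piece with length in $[T_0+1,T_0+2]$. The remainder starts with $\|x_1\|_{\mathcal A}\le\nu\le\rho$ and has length at least $T_0+1$. By induction, (A.2) holds for every length.

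*Fast states.* Apply Assumption 2 to $(\gamma,R_2,\eta)$ to obtain $\mu,\beta^*,L$. Let $B>0$ bound $F_1$ on $\{\omega\le R_3+1\}$, and put $\varepsilon^*:=\min\{\beta^*,\mu/B,\eta/L\}$.

Consider an arc without slow jumps, with $\omega(x^0)\le R_2$, along which $\|x_1\|_{\mathcal A}\le R_2$. Up to the first point with $\omega\ge R_3+1$, it is an arc of (3) in the time $t/\varepsilon$. Assumption 2 would give $\omega\le R_3$ at that point, so no such point exists. The arc therefore stays in $\{\omega\le R_3\}$, and

$$\|x^{\rm e}\|_{\mathcal M}\le\kappa(\omega(x^0))+\eta,\qquad\text{and}\qquad\|x^{\rm e}\|_{\mathcal M}\le\eta\ \text{ if }\ell\ge L\varepsilon.\tag{A.3}$$

*Boundedness.* Take an arc as in the statement. Truncate it at the first point with $\|x_1\|_{\mathcal A}\ge R_1$, if there is one.

We claim that each stage starts in $\{\omega\le R_2\}$. This holds for the first stage. If it holds for some stage, then $\|x_1\|_{\mathcal A}\le R_2$ along that stage by the truncation, so (A.3) applies. If a slow jump follows, the stage lasts longer than $L\varepsilon$. It thus ends with $\|x\|_{\mathcal M}\le\eta$ and $\omega\le R_1$, and (A.1) proves the claim for the next stage.

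Since $L\varepsilon\le\eta$, the arc is $\eta$-settled and lies in $\{\omega\le R_3\}$. Now (A.2) gives $\|x_1^{\rm e}\|_{\mathcal A}\le\kappa(\rho)+1<R_1$, so no truncation took place.

*Estimates.* Let $r:=\max\{\omega(x^0),\nu,c\}$. Each slow jump starts with $\omega\le\kappa(\omega(x^0))+\nu$. Each stage therefore starts with $\omega\le\kappa(3\kappa(r))$, and (A.2), (A.3) give (i).

Let $\ell\ge T:=T_0+3$. Then $\|x_1^{\rm e}\|_{\mathcal A}\le\nu$. If the last stage lasts at least one time unit, then $\|x^{\rm e}\|_{\mathcal M}\le\nu$. Otherwise, the preceding slow jump starts after length at least $T_0+1$, hence from $\{\omega\le\nu\}$. In that case $\|x^{\rm e}\|_{\mathcal M}\le\kappa(\kappa(\nu+c))+\nu$. This proves (ii). ∎

### A.3 Sufficiency

Let (T1) hold. Apply Lemma 3 with $c=1$, $\rho=\chi^{2N^*}(\max\{\Delta,1\})$ and $\nu=\min\{\delta,1\}$. Decrease $\varepsilon^*$ so that (T1) applies to the resulting $L$.

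Split an arc at its $L$-irregular jumps. Apply Lemma 3(i) to the pieces and (A.1) to those jumps. This gives $\omega\le\rho$ just after the last irregular jump, or at the start if there is none. That point occurs at length at most $T_L$. By Lemma 3(ii), $\|x_1^{\rm e}\|_{\mathcal A}\le\delta$ whenever $\ell\ge T_L+T$.

### A.4 Necessity

**A planar test system.** Take $C=D=\mathbb R^2$, $D_2=\emptyset$, $H\equiv\{0\}$, $\mathcal A=\{0\}$, and

$$\dot u=-a(u)u,\qquad\varepsilon\dot z=-b(z)z,\qquad u^+=z^+=(1-a(u))u+z.\tag{A.4}$$

The functions $a,b$ are smooth and even, with $0\le a\le1/2$ and $0\le b\le1$. Here $\omega=\max\{|u|,|z|\}$, and Assumptions 1 and 4 hold. Assumption 2 holds if $b>0$ away from zero.

In the reduced system, $|u|$ does not increase. It decays exponentially in the length wherever $a$ is bounded away from zero. Hence Assumption 3 holds if, for each $\rho$ and all small $\gamma$, we have $a>0$ on $\{0<|u|\le\rho\}$.

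Every schedule can be executed from every initial state, and the nonnegative quadrant is invariant.

We use the following elementary fact. Let $J_m\subset(0,\infty)$ be compact intervals, only finitely many of which meet any compact subset of $(0,\infty)$, and let $e_m>0$. Then some smooth even function with values in $[0,1/2]$ is positive away from zero and at most $e_m$ on $J_m$ for every $m$. To construct it, sum bump functions covering the dyadic annuli, with sufficiently small positive coefficients.

**Case 1: (T2) fails.** For each $m\ge1$ there are $L_m,W_m\ge1$ such that, for arbitrarily small $\varepsilon$, some schedule in $\mathcal S_\varepsilon$ has $m$ $L_m$-irregular jumps with positions at most $W_m$. Here we have shifted the schedule so that the first of these jumps is jump 1.

Choose $b$ positive away from zero, with

$$b\le\frac{\ln2}{L_m}\quad\text{on }\Big[\frac1{4\sqrt m},\frac1{2\sqrt m}\Big]\quad\text{for every }m.$$

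A stage that starts with $z\ge1/2$ and lasts at most $L_m\varepsilon$ then ends with $z\ge1/(4\sqrt m)$.

Let $h:\mathbb R\to[0,1]$ be smooth, even and positive exactly on $(-1,1)$. For each $\gamma$, choose $m\ge64/\gamma^2$ and put $a(u):=h(\gamma u)/(2W_m)$. Assumptions 1–4 hold.

Execute one of the above schedules from $u=z=1$. Over length at most $W_m$, the factors $\exp(-\int a)$ and $1-a$ that act on $u$ have product at least $(1-1/(2W_m))^{W_m}\ge1/2$. In this period, therefore,

$$u\ge\tfrac12(1+Z),$$

where $Z\ge0$ is the sum of the values of $z$ added at the jumps so far. In particular, each stage starts with $z\ge1/2$.

After the $m$ irregular jumps, $u\ge\sqrt m/8\ge1/\gamma$. From then on $a(u)=0$, and $u$ never decreases. Thus, for every $\gamma$ and arbitrarily small $\varepsilon$, there are arbitrarily long arcs from $\omega=1$ that end with $u\ge1$. Both practical attractivity and SGPAS fail.

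**Case 2: (T2) holds and (T1) fails.** There is then an $L$ such that, for every $T$, $L$-irregular jumps with position greater than $T$ occur for arbitrarily small $\varepsilon$. Otherwise, (T1) would hold with $N^*=\sup n$.

Keep the sets above and consider

$$\dot u=-u,\qquad\varepsilon\dot z=-z,\qquad u^+=z,\qquad z^+=1.$$

Assumptions 1–3 hold. Starting from $u=z=1$, every $L$-irregular jump ends with $u\ge e^{-L}$. Practical attractivity fails for $\delta<e^{-L}$. ∎

## B Proof of Theorem 2

**Lemma 4.** Let Assumptions 1–4 hold. Fix an integer $m\ge0$ and $\Delta,\delta>0$, and put $\psi_m:=\chi^{2m+1}$. There is $\gamma^*>0$, and for each $\gamma\le\gamma^*$ there are $W\ge1$ and $L,\varepsilon^*>0$, with the following property. For $\varepsilon,\beta\le\varepsilon^*$, every arc with $\omega(x^0)\le\Delta$ and at most $m$ $L$-irregular jumps satisfies

$$\omega(x^{\rm e})\le\max\{\psi_m(\omega(x^0)),\delta\},\qquad\text{and}\qquad\omega(x^{\rm e})\le\delta\ \text{ if }\ell\ge W.\quad\square$$

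*Proof.* Choose $\nu\in(0,1]$ with $\psi_m(\nu)\le\delta$, and let $\rho:=\psi_m(\max\{\Delta,1\})$. Apply Lemma 3 with $c=\gamma$, and require $\gamma^*\le\nu$.

Removing the irregular jumps leaves at most $m+1$ pieces without irregular jumps. Applying Lemma 3(i) and (A.1) alternately gives

$$\omega\le\psi_m(\max\{\omega(x^0),\nu\})\le\rho$$

throughout. This justifies each successive use of Lemma 3 and proves the first estimate.

If $\ell\ge W:=(m+1)T+m$, one of the pieces has length at least $T$. By Lemma 3(ii), it ends with $\omega\le\chi(\nu)$. At most $2m$ further applications of $\chi$ give $\omega(x^{\rm e})\le\psi_m(\nu)\le\delta$. ∎

Call a piece of an arc that follows $\mathcal S$ *admissible*. Its first gap may be shorter than in the original arc, while its other gaps are unchanged. It thus has at most one additional irregular jump.

### B.1 Sufficiency

Let $N^*:=\sup n<\infty$, and assume without loss of generality that $\delta\le\Delta$. Apply Lemma 4 with $m=N^*+1$. Decrease $\varepsilon^*$ so that $n_\varepsilon(L,2W+1)\le N^*$ for $\varepsilon\le\varepsilon^*$.

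The lemma now applies to every admissible piece that starts in $\{\omega\le\Delta\}$ and has length at most $2W+1$. From a longer one, remove an initial piece with length in $[W,W+1]$. The remainder is admissible, starts with $\omega\le\delta\le\Delta$, and has length at least $W$. By induction, it ends with $\omega\le\delta$.

This proves (5) with $\psi=\psi_{N^*+1}$.

### B.2 Necessity

If (T2) fails, the system in Case 1 of Section A.4 satisfies Assumptions 1–4 and is not SGPAS along $\mathcal S$. ∎

## C Proof of Theorem 3

Condition (T3) gives no uniform bound on the number of irregular jumps in a window. It does give a bound along subsequences.

**Lemma 5.** Let (T3) hold, and take $\varepsilon_i\to0$, $\sigma_i\in\mathcal S_{\varepsilon_i}$ and $a_i\in\mathbb R$. There are a subsequence and an integer $m$ such that, for all $L,W$ and all sufficiently large $i$, the schedule $\sigma_i$ has at most $m$ $L$-irregular jumps with position within $W$ of $a_i$. □

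*Proof.* If, for all $L,W$, there are eventually no such jumps, take $m=0$. Otherwise, pass to a subsequence with jumps $k_i$ for which $|p_{k_i}-a_i|$ is bounded. For $q\in\mathbb Z$, set

$$B_q^i:=\max\{d_{k_i+q}/\varepsilon_i,\ |p_{k_i+q}-p_{k_i}|\},$$

with $B_q^i:=\infty$ if jump $k_i+q$ does not exist. By a diagonal argument, we may assume that each $B_q^i$ converges in $[0,\infty]$.

The indices $q$ with a finite limit form a cluster $I$. Let $m:=|I|<\infty$. Distinct positions differ by at least one, so only a fixed finite set of indices $q$ can give positions within $W$ of $a_i$. For each such $q\notin I$, we have $B_q^i\to\infty$, and the corresponding jump is eventually not counted. ∎

Now consider a sequence of admissible pieces with $\varepsilon_i,\beta_i\to0$. Let $a_i$ be the length at which the $i$-th piece begins in its original arc, and add one to the bound in Lemma 5. Along a subsequence, we obtain $m$ with the following property:

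(∗) For all $L,W$ and large $i$, every initial subpiece of length at most $W$ has at most $m$ $L$-irregular jumps.

Choosing $a_i$ at the ends gives the same statement for final subpieces. The number $m$ is fixed before $L$ and $W$. Since the system is untuned, Lemma 4 can be applied with this $m$ without changing the system.

### C.1 Stability

We claim that, for each $\delta>0$, there are $r,\varepsilon^*>0$ such that admissible pieces with $\omega(x^0)\le r$ and $\varepsilon,\beta\le\varepsilon^*$ stay in $\{\omega<\delta\}$.

Otherwise, there are admissible pieces for which $\varepsilon_i$, $\beta_i$ and the initial value of $\omega$ tend to zero, and which end at their first point with $\omega\ge\delta$. Obtain $m$ from (∗) for final subpieces, and then $W,L$ from Lemma 4 for $(m,\delta,\delta/2)$. Let $i$ be large.

If the piece has length at most $W$, then $\omega(x^{\rm e})\le\max\{\psi_m(\omega(x^0)),\delta/2\}<\delta$. If it is longer, a final subpiece with length in $[W,W+1]$ starts with $\omega<\delta$, and so ends with $\omega\le\delta/2$. Both cases are contradictions.

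### C.2 Boundedness and attractivity

We claim that, for all $\Delta,r>0$, there are $B,\varepsilon^*>0$ such that the following holds for $\varepsilon,\beta\le\varepsilon^*$. Every admissible piece with $\omega(x^0)\le\Delta$ that stays in $\{\omega>r\}$ satisfies $\ell+\omega(x^{\rm e})\le B$.

Otherwise, there are such pieces with $\varepsilon_i,\beta_i\to0$ and $\ell+\omega(x^{\rm e})\to\infty$. Obtain $m$ from (∗) for initial subpieces, and then $W,L$ from Lemma 4 for $(m,\Delta,r)$.

For large $i$, an initial subpiece with length in $[W,W+1]$ would end with $\omega\le r$, which is excluded. Hence $\ell<W$ and $\omega(x^{\rm e})\le\max\{\psi_m(\Delta),r\}$, a contradiction.

Take $r$ from Section C.1. Every arc following $\mathcal S$ from $\{\omega\le\Delta\}$ either meets $\{\omega\le r\}$ and ends with $\omega<\delta$, or satisfies $\ell+\omega(x^{\rm e})\le B$. This proves the second part of (5), with $T=B+1$.

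For the first part, define

$$\psi_0(s):=\inf_{\varepsilon^*>0}\ \sup\{\omega(x^{\rm e})\mid\text{arcs following }\mathcal S,\ \omega(x^0)\le s,\ \varepsilon,\beta\le\varepsilon^*\}.$$

By the two claims, $\psi_0$ is finite and tends to zero as $s\to0$. It is also nondecreasing. Choose $\psi\in\mathcal K_\infty$ with $\psi(s)\ge\psi_0(2s)$.

Given $\Delta,\delta$, choose $J$ with $\psi_0(2^{-J}\Delta)\le\delta/2$. Then choose $\varepsilon^*$ so that the suprema at $s=2^{-j}\Delta$, $0\le j\le J$, exceed $\psi_0(s)$ by at most $\delta/2$. Rounding $\omega(x^0)$ up to the nearest of these values gives $\omega(x^{\rm e})\le\psi(\omega(x^0))+\delta$.

### C.3 Necessity

Let $I$ be an infinite cluster, realized by $(\varepsilon_i,\sigma_i,k_i)$. It contains a strictly increasing sequence $(q_j)$, indexed either by $j\ge0$ or by $j\le0$. Call jump $k_i+q_j$ the $j$-th marked jump.

For consecutive indices $j,j+1$, there is $W_j\ge1$ such that, for large $i$, marked jump $j+1$ is $W_j$-irregular and its position exceeds that of marked jump $j$ by at most $W_j$.

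Put $r_j:=(3/2)^j$. In (A.4), take $a=b$, positive away from zero, with

$$a\le\frac1{16W_j}\quad\text{on }[r_j/2,2r_j]\quad\text{for all these }j.$$

This system is untuned and satisfies Assumptions 1–4.

Suppose that $u=z\ge r_j$ just after marked jump $j$. As long as $u\ge r_j/2$, the quantity $\min\{u,r_j\}$ loses at most $r_j/(8W_j)$ per unit of flow time. It loses at most the same amount at each multiplication by $1-a(u)$, since $(1-a(u))u>r_j$ when $u>2r_j$. Adding $z\ge0$ causes no loss.

Therefore $u\ge7r_j/8$ up to marked jump $j+1$, and $(1-a(u))u\ge7r_j/8$ at that jump. The stage before it starts with $z=u\ge7r_j/8$ and lasts at most $W_j\varepsilon$. By the same estimate in fast time, it ends with $z\ge6r_j/8$. After marked jump $j+1$, we thus have

$$u=z\ge13r_j/8>r_{j+1}.$$

Shifting the schedules and iterating, we obtain the following. For any $j<j'$ and all large $i$, some arc following $\mathcal S$ leads from $\omega=r_j$ to $\omega\ge r_{j'}$.

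Take $\Delta=1$ and $\delta=1/2$ in (5). If the indices are nonnegative, $j=0$ and large $j'$ contradict the bound $\psi(1)+1/2$. If they are nonpositive, $j'=0$ and very negative $j$ contradict the bound $\psi(r_j)+1/2$. ∎

## D Proofs of Theorem 4 and Corollary 1

### D.1 Sufficiency

We combine the composite function of [5], stage estimates of the type used in [1], and a jump count as in [4].

Choose $\eta\in(0,1]$ with $e^{-\lambda}+3\eta K\le e^{-\lambda/2}$. Put $P:=V_1+\sqrt\varepsilon\,V_2$ and $Q:=V_1+\eta V_2$. For small $\varepsilon$, we have $P\le Q$ and

$$\dot V_2\le-\Big(\frac\lambda{2\varepsilon}+\frac\lambda2\Big)V_2+KV_1,\qquad\dot P\le-\frac\lambda2P.$$

Fast jumps increase neither $V_2$ nor $P$. Let a stage start with $Q=Q_0$. After flow time $d$, integration gives

$$V_1\le e^{-\lambda d/2}Q_0,\qquad V_2\le q(d)e^{-\lambda d/2}Q_0,\qquad q(d):=\frac{e^{-\lambda d/(2\varepsilon)}}\eta+\frac{2\varepsilon K}\lambda.$$

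Choose $L$ and $\varepsilon^*$ so that $q(d)\le\eta$ for $d\ge L\varepsilon$ and $\varepsilon\le\varepsilon^*$. Then $q\le2/\eta$ always, and $Q\le3e^{-\lambda d/2}Q_0$ within the stage.

A slow jump at the end of the stage gives

$$Q^+\le\big(e^{-\lambda}+\eta K+2Kq(d)\big)e^{-\lambda d/2}Q_0.$$

If the jump is not $L$-irregular, this is at most $e^{-\lambda(d+1)/2}Q_0$. Otherwise, the same bound holds with the extra factor $B:=e^{\lambda/2}(1+4K/\eta)$. An arc with $m$ $L$-irregular jumps thus satisfies

$$Q(x^{\rm e})\le3B^me^{-\lambda\ell/2}Q(x^0).$$

By (T4), choose $W$ with $n(L,W)\ln B\le\lambda W/4$. For small $\varepsilon$, every admissible piece has $m\le1+n(L,W)(1+\ell/W)$. Since $\eta\omega\le Q\le2K\omega$, estimate (6) follows for all admissible pieces, with $\lambda'=\lambda/4$.

### D.2 Necessity

If (T4) fails, there are $L,\theta>0$ such that $n(L,W)\ge\theta W$ for arbitrarily large $W$. In (A.4), take $b\equiv1$ and $a\equiv\lambda\in(0,1/2]$, where

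$$(1-\lambda)(1+e^{-L})^\theta>1.$$

This linear system is untuned and satisfies Assumptions 1–5, with $V_1=|u|$, $V_2=|z|$ and $K=1$.

Start from $u=z=1$. A stage of duration $d$ followed by a jump multiplies $u=z$ by

$$(1-\lambda)e^{-\lambda d}+e^{-d/\varepsilon}.$$

This factor is at least $(1-\lambda)^{d+1}$. It is at least $(1-\lambda)^{d+1}(1+e^{-L})$ if the jump is $L$-irregular.

For each $W$ as above and arbitrarily small $\varepsilon$, a shifted schedule has at least $\theta W$ $L$-irregular jumps with positions at most $W+2$. After the last of them,

$$u\ge(1-\lambda)^{W+2}(1+e^{-L})^{\theta W}.$$

This is unbounded in $W$, so both (5) and (6) fail. This proves Theorem 4. By Theorem 3, (T3) must fail as well, which shows that (T3) implies (T4). ∎

### D.3 Proof of Corollary 1

Since (T4) holds, Section D.1 gives (6) for the admissible pieces that stay in a sufficiently small neighborhood of $\mathcal M_{\mathcal A}$. By Section C.1, there is $r>0$ such that this includes all admissible pieces starting in $\{\omega\le r\}$.

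By Theorem 3, arcs from $\{\omega\le\Delta\}$ are uniformly bounded and lie in $\{\omega\le r\}$ from some length $T$ onward. They therefore satisfy $\omega(x^{\rm e})\le K''e^{-\lambda\ell/4}$ for a constant $K''$. For $\omega(x^0)\ge r$, this gives (6) with $K'=K''/r$. ∎

## E Proof of Lemma 1

We first show that, for each $m$, there is $b_m\in\mathcal{KL}$ with the following property. For all $\rho,\nu>0$ and sufficiently small $\mu,\beta$, every arc of (3) in $\{\|x_1\|_{\mathcal A}\le m\}$ with $\omega(x^0)\le\rho$ and flow time $s$ satisfies

$$\|x^{\rm e}\|_{\mathcal M}\le b_m(\omega(x^0),s)+\nu/2.\tag{E.1}$$

We have $\|x\|_{\mathcal M}\le\|x\|_{\mathcal M_m}\le\|x\|_{\mathcal M_{\mathcal A}}$, and the last quantity is bounded by a $\mathcal K_\infty$ function of $\omega(x)$. It thus suffices to prove such an estimate for the distance to $\mathcal M_m$.

In case (a), fix a compact sublevel set of $V$ whose interior contains $\{\omega\le\rho\}$. The gradient of $V$ is bounded there. For small $\mu,\beta$, it follows that $\dot V\le-\frac12\alpha_3(\|x\|_{\mathcal M_m})$ on that set, outside any prescribed neighborhood of $\mathcal M_m$. Since $V$ does not increase at jumps, the comparison lemma gives the estimate.

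In case (b), we use [2, Thm. 7.12, Lemma 7.20]. Under the hybrid basic conditions, a globally pre-asymptotically stable compact set admits a $\mathcal{KL}$ estimate. For each compact set of initial states and each positive offset, this estimate persists, up to that offset, under sufficiently small perturbations of the data. The drift $\mu$ is such a perturbation.

To verify Assumption 2, we may take $\rho$ to be a positive integer. Choose $L>0$ with $b_\rho(\rho,L)\le\nu/2$. Choose $\mu\le1/L$ and $\beta^*$ so that (E.1) holds for $m=1,\dots,\rho+1$.

If $s\ge L$, then (E.1) with $m=\rho$ gives $\|x^{\rm e}\|_{\mathcal M}\le\nu$. If $s\le L$, the slow state moves by at most one, so (E.1) applies with $m=\lceil\omega(x^0)\rceil+1$. Assumption 2 therefore holds with any $\kappa\in\mathcal K_\infty$ satisfying

$$\kappa(r)\ge\max_{1\le m\le r+2}b_m(r,0).$$

Such a function exists, because the right-hand side is finite, nondecreasing and tends to zero as $r\to0$. ∎
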